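# Belief revision and hierarchies of defaults

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Lehmann put the AGM revisions that satisfy their minimal influence postulate in bijection with the rational, consistency-preserving relations. We replace that postulate and the two supplementary AGM postulates by one of their consequences, the first postulate of Darwiche and Pearl. We also let a revision operate on any family of consistent theories closed under revision. For finite languages, the resulting revisions are in explicit bijection with certain trees equipped with exit sets. For arbitrary languages, they are exactly the revisions whose finite parts are all generated by such trees. Finally, in any language with at least four worlds, and for any family that carries an AGM revision, each of these revisions comes from a single rational relation if and only if the family is 3-connected.

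## 1 Introduction

### 1.1 Belief revision

In the framework of Alchourrón, Gärdenfors and Makinson (AGM) [1], an agent holds a theory, receives a formula, and moves to a new theory. We adopt what Freund and Lehmann [9] call the *static* viewpoint: one operation of two arguments is used at every step.

Their representation theorem describes an agent with a fixed rational relation. When the news contradicts its theory, this agent adopts the default consequences of the news. The theorem rests on two assumptions.

- Every theory is a possible belief set of the agent.
- The result of a revision that contradicts the current theory does not depend on that theory.

This paper removes the first assumption and weakens the second. We ask only that a piece of news leave no trace when it is followed by a logically stronger one.

### 1.2 The postulates

The language has the classical connectives and a compact consequence operation that includes classical logic and satisfies the deduction theorem. Let $W$ be its set of *worlds*, i.e., maximal consistent theories. The language is *finite* if $W$ is.

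We identify formulas and theories with their sets of models. Formulas $\varphi,\psi,\dots$ are then the clopen subsets of $W$, and consistent theories $X,Y,\dots$ are its nonempty closed subsets. If a finite set of worlds misses a closed set, some formula includes the first and misses the second. Except in section 2.1 and Corollary 2, theories are consistent and one revises by satisfiable formulas only.

A *domain* is a nonempty family $D$ of theories such that $X\cap\varphi\in D$ whenever $X\in D$ meets $\varphi$. A *revision on $D$* assigns a theory $X*\varphi\in D$ to every $X\in D$ and every $\varphi$, so that:

**(B1)** $X*\varphi\subseteq\varphi$.

**(B2)** If $X$ meets $\varphi$, then $X*\varphi=X\cap\varphi$.

This is the model-theoretic form of the basic postulates K∗1–K∗6.

A rational, consistency-preserving relation [12] will be identified with the map $r$ that sends $\varphi$ to the set of models of its default consequences. Such maps, called *rational maps* below, are those for which $r(\varphi)$ is a nonempty closed subset of $\varphi$ and:

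**(R)** If $\varphi\subseteq\psi$ and $r(\psi)$ meets $\varphi$, then $r(\varphi)=r(\psi)\cap\varphi$.

The supplementary postulates K∗7 and K∗8 say that every map $\varphi\mapsto X*\varphi$ satisfies (R). A revision with this property is an *AGM revision*. Two more postulates concern us: the minimal influence postulate of [9] and the first postulate of Darwiche and Pearl [5].

**K∗9** If $X$ and $Y$ both miss $\varphi$, then $X*\varphi=Y*\varphi$.

**(C1)** If $\varphi\subseteq\psi$, then $(X*\psi)*\varphi=X*\varphi$.

A revision that satisfies (C1) will be called a *C1-revision*.

### 1.3 Critique of the minimal influence postulate

The theories that an agent can reach from its initial theory form a domain, which may be small. On such a domain (C1) allows much more than K∗9 does.

Consider a technician who keeps four hypotheses, $1,2,3,4$, on a circular checklist and always believes exactly one of them. When it is refuted, the technician takes the next one that fits the news. This is a C1-revision on the domain of complete theories. It violates K∗9, because
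$$\{1\}*\{2,4\}=\{2\},\qquad \{3\}*\{2,4\}=\{4\}.$$
Two questions arise. What takes the place of the rational relation in general? On which domains is a rational relation enough?

### 1.4 Plan of this paper

Section 2 reviews earlier work. Section 3 draws first consequences of (C1) and introduces hierarchies. Section 4.1 contains the main result: for a finite language and any domain, the C1-revisions are in bijection with the hierarchies that fit the domain (Theorem 1). It also characterizes the C1-revisions of any language by their finite parts (Theorem 2). Section 4.2 answers the second question for all languages with at least four worlds (Theorem 3). Section 4.3 recovers the theorem of Freund and Lehmann for those languages and counts the revisions it leaves out on finite sets of complete theories. Sections 4.4 and 5 discuss the results.

## 2 Representations previously proposed

### 2.1 The Freund and Lehmann representation

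For a rational map $r$, put
$$X*_r\varphi=\begin{cases}X\cap\varphi&\text{if $X$ meets $\varphi$,}\\ r(\varphi)&\text{otherwise.}\end{cases}$$
Theorem 2 of [9] states that $r\mapsto *_r$ is a bijection onto the operations that are defined on all theories, the inconsistent one included, and satisfy K∗1–K∗9. Proposition 12 of that paper shows that these operations satisfy (C1).

Revision of all theories by one fixed ordering was also studied by Areces and Becher [3] and by Aravanis [2]. Friedman and Halpern [10] criticize the loss of earlier beliefs that K∗9 entails.

Lehmann [11] examined (C1) for AGM revisions defined on all theories. He showed that it is very strong there: it implies the third and fourth postulates of Darwiche and Pearl. The collapse of (C1) to K∗9 on the domain of all consistent theories is close to his analysis, and no priority is claimed for that special case. The contribution of Theorem 3 is to determine exactly the domains on which the collapse occurs.

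### 2.2 The Sauerwald and Thimm spaces

Sauerwald and Thimm [13] consider agents to whom only some belief sets are available. For finite languages, they show that an AGM revision exists exactly when the available model sets include the singletons and are closed under subsets. They obtain such a revision from one linear order, and leave iteration postulates for future work. Theorem 1 describes all C1-revisions on these spaces when the states are the consistent belief sets themselves.

### 2.3 The Dorr and Mandelkern sequences

On complete theories, a revision is a Stalnaker selection function, and (C1) corresponds to the Flattening axiom. Dorr and Mandelkern [6] show that Stalnaker's logic with Flattening is the logic of ordinal sequences of worlds. Their completeness theorem is the closest relative of Theorem 2. It concerns the selection of a single world, whereas here both the argument and the result of a revision may be incomplete theories.

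The trees used below are modelled on the hierarchy of cycles of Freidlin and Wentzell [8]. Building a tree by repeatedly contracting cycles is also the idea of Edmonds' algorithm [7]. To deal with incomplete theories, we use sets of exits and add a condition on "twins".

## 3 The postulate (C1) on a domain

### 3.1 First consequences

Part (a) of the first proposition is a known observation. It says that every C1-revision is an AGM revision.

**Proposition 1.** *Let $*$ be a C1-revision on $D$ and let $X\in D$.*

*(a) The map $\varphi\mapsto X*\varphi$ satisfies (R).*

*(b) If $X$ meets $\chi$ and misses $\varphi$, then $(X\cap\chi)*\varphi=X*\varphi$.*

**Proof:** If $\varphi\subseteq\psi$ and $X*\psi$ meets $\varphi$, then (C1) and (B2) give $X*\varphi=(X*\psi)*\varphi=(X*\psi)\cap\varphi$. For (b), notice that $X*(\chi\cup\varphi)=X\cap\chi$ and apply (C1). ∎

Call a rational map $r$ *$D$-valued* if $r(\varphi)\in D$ for every $\varphi\ne W$. In that case $*_r$ is a revision on $D$. The next fact is essentially in [9].

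**Proposition 2.** *For every rational map $r$, the operation $*_r$ satisfies K∗9 and (C1).*

**Proof:** K∗9 holds by definition. Let $\varphi\subseteq\psi$. If $X$ meets $\varphi$, both sides of (C1) are $X\cap\varphi$. If $X$ meets $\psi$ but misses $\varphi$, both are $r(\varphi)$. If $X$ misses $\psi$, they are $r(\psi)*_r\varphi$ and $r(\varphi)$, which are equal by (R). ∎

### 3.2 Hierarchies

Let $S$ be a nonempty finite set, viewed as the set of worlds of a finite language. A *tree* on $S$ is a family of nonempty subsets of $S$, its *nodes*, that contains $S$ and all singletons, and in which any two nodes are nested or disjoint. The *parent* $A^+$ of a node $A\neq S$ is the least node that properly includes $A$, and $A$ is a *child* of $A^+$.

A *hierarchy* on $S$ is a tree together with a nonempty *exit set*
$$e(A)\subseteq A^+\setminus A$$
for each node $A\ne S$, subject to one condition.

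**(H)** The children of any node that is not a singleton form a strongly connected graph, where there is an arc from $A$ to $B$ if $e(A)$ meets $B$.

Write $e(u)$ for $e(\{u\})$. Distinct worlds $u,v$ are *twins* if
$$e(u)=\{v\},\quad\text{or}\quad e(v)=\{u\},\quad\text{or}\quad e(u)\setminus\{v\}=e(v)\setminus\{u\}.$$
The hierarchy *fits* a domain $D$ on $S$ if every exit set belongs to $D$ and any two distinct worlds that lie in a common member of $D$ are twins.

Fix a nonempty $\varphi\subseteq S$. The maximal nodes that miss $\varphi$ are the *blocks* of $\varphi$. They partition $S\setminus\varphi$. The *steps* from a block $A$ are as follows.

- If $e(A)$ meets $\varphi$, the only step leads to the *result* $e(A)\cap\varphi$. No step leaves a result.
- Otherwise, there is a step to every block that meets $e(A)$.

A *run* is a sequence of steps. Runs may branch and may go round in circles, but this does not affect the result.

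**Proposition 3.** *Let $H$ be a hierarchy that fits $D$, and let $X\in D$ miss $\varphi$. Exactly one result can be reached from the blocks that meet $X$, and it can be reached from each of them. Call it $X*_H\varphi$, and put $X*_H\varphi=X\cap\varphi$ when $X$ meets $\varphi$. Then $*_H$ is a C1-revision on $D$.*

**Proof:** We show first that some result can be reached from every block $A$, by induction on $|A^+|$. The node $A^+$ meets $\varphi$. By (H), there is a path $A=A_0,\dots,A_k$ among its children in which only $A_k$ meets $\varphi$. The nodes $A_0,\dots,A_{k-1}$ are blocks. Following the path, a run either reaches a result or arrives at the block of a world of $e(A_{k-1})\cap A_k$. This block is properly included in $A_k$, so its parent is smaller than $A^+$, and the induction hypothesis applies.

Write $A\Rightarrow B$ if $B$ is reached from $A$ in at most one step. We claim:

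(1) If twins $u,v$ lie in blocks $A,B$, there is a block or a result $C$ with $A\Rightarrow C$ and $B\Rightarrow C$.

We may assume $A\neq B$. Notice that $A\ne\{u\}$ implies $e(u)\subseteq\{u\}^+\subseteq A$, and similarly for $B$ and $v$. Hence, if $e(u)=\{v\}$, then $A=\{u\}$ and $A\Rightarrow B$. The case $e(v)=\{u\}$ is symmetric. In the remaining case, the set $E=e(u)\setminus\{v\}=e(v)\setminus\{u\}$ is nonempty.

If $A\ne\{u\}$, then $e(v)\subseteq E\cup\{u\}\subseteq A$. This forces $B=\{v\}$ and $B\Rightarrow A$. The case $B\neq\{v\}$ is symmetric. Suppose finally that $A=\{u\}$ and $B=\{v\}$. If $E$ meets $\varphi$, both blocks step to $E\cap\varphi$. If not, both step to the block of any chosen world of $E$. This proves (1).

Two distinct successors of a block are blocks that meet its exit set. That set belongs to $D$, so the two blocks contain twins. By (1), the relation $\Rightarrow$ has the diamond property: two successors of one element have a common successor. Such a relation is confluent [4], that is, any two runs from one block can be continued to a common point. Therefore exactly one result $h(w,\varphi)$ can be reached from the block of a world $w\notin\varphi$.

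By (1) again, twins outside $\varphi$ have the same result. So $*_H$ is well defined. A result is a nonempty subset both of $\varphi$ and of an exit set, so $*_H$ is a revision on $D$.

It remains to check (C1). For every node $A$ that misses $\varphi$ and every $w\in A$,
$$h(w,\varphi)=e(A)*_H\varphi.\tag{2}$$
If $A$ is a block, this follows from the definition of a step. If it is not, $e(A)$ is included in the block of $w$.

Let $\varphi\subseteq\psi$. If $X$ meets $\varphi$, both sides of (C1) are $X\cap\varphi$. If $X$ misses $\varphi$ and contains a world $w\in\psi$, both are $h(w,\varphi)$. Suppose that $X$ misses $\psi$. Take $w_0\in X$ and a run for $\psi$ through blocks $A_0,\dots,A_k$, with $w_0\in A_0$, that ends in $e(A_k)\cap\psi=X*_H\psi$. For $i<k$, choose $w_{i+1}\in e(A_i)\cap A_{i+1}$. Every $A_i$ misses $\varphi$, and so does $e(A_i)$ for $i<k$. By (2),
$$X*_H\varphi=h(w_0,\varphi)=\dots=h(w_k,\varphi)=e(A_k)*_H\varphi .$$
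Since $e(A_k)$ meets $\psi$, the cases already treated show that the last term is $(e(A_k)\cap\psi)*_H\varphi$, as required. ∎

## 4 Representation of revisions by hierarchies

### 4.1 Representation result

Let $W$ be finite and let $*$ be a revision on $D$. Then $D$ contains every singleton, since $X*\{w\}=\{w\}$. Call a nonempty set $A\subseteq W$ a *cluster* of $*$ if $\{w\}*\varphi\subseteq A$ whenever $w\in A$ and $\varphi$ meets $A$. An agent leaves a cluster only when the news rules out all of it.

**Theorem 1.** *Let the language be finite and let $D$ be any domain. The map $H\mapsto *_H$ is a bijection from the hierarchies on $W$ that fit $D$ onto the C1-revisions on $D$. The inverse map takes the clusters of $*$ as nodes, and puts*
$$e(A)=\{w\}*(W\setminus A)\quad\text{for any }w\in A.\tag{3}$$

The existence of the hierarchy will follow from a statement that holds in every language.

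**Theorem 2.** *Let $*$ be a revision on a domain $D$, in an arbitrary language. It satisfies (C1) if and only if the following holds. For every finite $\mathcal F\subseteq D$ and every finite set $\mathcal B$ of satisfiable formulas, there are a finite set $S\subseteq W$ that meets every member of $\mathcal B$, a domain $D'$ on $S$, a hierarchy $H$ that fits $D'$, and a map $X\mapsto\widehat X$ from $\mathcal F$ to $D'$, such that:*

*(a) $\widehat X\subseteq X$, and $\widehat X$ meets every member of $\mathcal B$ that $X$ meets;*

*(b) $\widehat X*_H(\varphi\cap S)=\widehat Y$ whenever $X,Y\in\mathcal F$, $\varphi\in\mathcal B$ and $X*\varphi=Y$.*

In an infinite language, a domain need not contain the complete theory of each world. We therefore attach to every world of $S$ a small theory of $D$ that stands in for it.

**Proof of Theorem 2:** Suppose that the condition holds, that $\varphi\subseteq\psi$, and that $(X*\psi)*\varphi\ne X*\varphi$. Some formula $\theta$ meets exactly one of these two theories. Let $\mathcal F$ consist of them, $X$ and $X*\psi$, and let $\mathcal B=\{\varphi,\psi,\theta\}$. By (b) and Proposition 3, the two theories have the same image in $D'$. This contradicts (a).

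Suppose now that $*$ satisfies (C1). By enlarging $\mathcal B$, we may assume that it consists of the nonempty members of a finite Boolean algebra of formulas. By enlarging $\mathcal F$, we may assume that every atom of this algebra includes a member of $\mathcal F$: revise any theory of $D$ by that atom.

*The set $S$.* Call *pieces* the nonempty sets $X\cap\alpha$, for $X\in\mathcal F$ and $\alpha$ an atom. Choose a world in each finite piece. Then choose in each infinite piece, in turn, a world not chosen before. Let $S$ be the set of chosen worlds. It meets every atom.

Take pairwise disjoint formulas $\chi_s\ni s$, for $s\in S$, each included in an atom, such that $Z\cap\chi_s=\{s\}$ whenever $s$ was chosen for a finite piece $Z$. Put $V_s=Z\cap\chi_s$, where $Z$ is a piece for which $s$ was chosen. This does not depend on $Z$, because $s$ was chosen either for one infinite piece or for finite pieces only. We have $s\in V_s\in D$.

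For $T\subseteq S$, write $\chi_T=\bigcup_{s\in T}\chi_s$ and $V_T=\bigcup_{s\in T}V_s$. Define
$$D'=\{T\subseteq S: V_T\in D\},\qquad \widehat Y=\{s\in S:Y\cap\chi_s=V_s\}\quad(Y\in D).$$
Since $V_T\cap\chi_U=V_{T\cap U}$, the family $D'$ is a domain on $S$, and it contains the singletons. Clearly $\widehat Y\subseteq Y$. If $X\in\mathcal F$ meets an atom $\alpha$, the world chosen for $X\cap\alpha$ lies in $\widehat X$. This proves (a). Moreover $\widehat X\in D'$, because $V_{\widehat X}=X\cap\chi_{\widehat X}$.

*Uniform sets and their exits.* A *target* is a pair $(\theta,Y)$, where $\theta$ is a formula that includes or misses each $\chi_s$, and $Y\in D$ satisfies $Y\subseteq\theta$ and $\widehat Y\ne\emptyset$. A world $s\in S$ *aims at* this target if $s\notin\theta$ and $V_s*\theta=Y$.

A nonempty $A\subseteq S$ is *uniform* if, whenever one of its worlds aims at a target $(\theta,Y)$ and $A$ misses $\widehat Y$, all its worlds aim at that target. Singletons are uniform.

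Let $A\neq S$ be uniform and let $s\in A$. Put
$$U(A)=\{t\in S\setminus A:V_s*\chi_t=V_t\}.$$
This set does not depend on $s$, by uniformity applied to the targets $(\chi_t,V_t)$.

Suppose that $U=U(A)$ is nonempty. By Proposition 1(a), for $t\in U$ the intersection of $V_s*\chi_U$ with $\chi_t$ is empty or equal to $V_t$. Hence $V_s*\chi_U=V_E$ for a nonempty $E\subseteq U$. The set $E$ does not depend on $s$, by uniformity applied to $(\chi_U,V_E)$. We put $e(A)=E$.

If $U(A)$ is empty, let $e(A)$ consist of the first world of $S\setminus A$, in a linear order of $S$ fixed once and for all. In both cases $e(A)\in D'$.

We claim:

(4) If all worlds of a uniform set $A\ne S$ aim at $(\theta,Y)$, then either $e(A)\cap\theta=\widehat Y$, or all worlds of $e(A)$ aim at $(\theta,Y)$.

Let $s\in A$, $U=U(A)$ and $E=e(A)$. If $t\in\widehat Y$, then $\chi_t\subseteq\theta$. So $t\notin A$ and, by Proposition 1(a), $V_s*\chi_t=Y\cap\chi_t=V_t$. Thus $\emptyset\ne\widehat Y\subseteq U$, and $V_s*\chi_U=V_E$. Consider $Z=V_s*(\chi_U\cup\theta)$.

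Suppose first that $Z$ meets $\theta$. By Proposition 1(a), $Z\cap\theta=Y$. Hence $Z$ meets $\chi_U$, and $Z\cap\chi_U=V_E$. It follows that $V_E\cap\theta=Y\cap\chi_U$. Intersecting both sides with $\chi_t$, for each $t\in U$, gives $E\cap\theta=\widehat Y$.

Suppose next that $Z$ misses $\theta$. Then $Z\subseteq\chi_U$, so $Z=V_E$. Every $t\in E$ lies outside $\theta$, and Proposition 1(b) and (C1) give
$$V_t*\theta=Z*\theta=V_s*\theta=Y.$$
This proves (4).

*The tree.* We maintain a partition of $S$ into uniform sets, starting with the singletons. As long as there are several parts, draw an arc from a part $A$ to a part $B$ when $e(A)$ meets $B$. Choose a strongly connected component that no arc leaves. It has at least two parts, since every part has an arc to a different one. Replace those parts by their union $C$.

The set $C$ is uniform. Indeed, suppose that one of its worlds aims at $(\theta,Y)$ and that $C$ misses $\widehat Y$. All worlds of the part $A$ containing that world aim at the target. Since $e(A)\subseteq C$ misses $\widehat Y$, claim (4) shows that all worlds of $e(A)$ do too. So, by uniformity, do all worlds of the parts that meet $e(A)$. By strong connectedness, this spreads to the whole of $C$.

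The process ends with the single part $S$. The sets that occurred as parts, with the exits defined above, form a hierarchy $H$ whose nodes are all uniform.

*The hierarchy fits $D'$.* Only the condition on twins remains to be checked. Let $\{u,v\}\in D'$ with $u\ne v$, and assume $e(u)\ne\{v\}$ and $e(v)\ne\{u\}$. Proposition 1(b), applied to $V_u\cup V_v$, gives $V_u*\theta=V_v*\theta$ for every $\theta$ that misses $\chi_u\cup\chi_v$. Hence $U(\{u\})\setminus\{v\}$ and $U(\{v\})\setminus\{u\}$ are the same set $U$.

If $U$ is nonempty, both $e(u)$ and $e(v)$ meet it, and Proposition 1(a) gives
$$V_{e(u)\setminus\{v\}}=V_u*\chi_U=V_v*\chi_U=V_{e(v)\setminus\{u\}}.$$
If $U$ is empty, our assumption forces $U(\{u\})$ and $U(\{v\})$ to be empty. It then forces both exits to consist of the first world of $S\setminus\{u,v\}$. In either case $u$ and $v$ are twins.

*Property (b).* Let $X*\varphi=Y$ be as in (b). If $X$ meets $\varphi$, then $\widehat Y=\widehat X\cap\varphi$, this set is nonempty, and (b) holds.

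Otherwise, by Proposition 1(b), every $s\in\widehat X$ aims at the target $(\varphi,Y)$. Follow a run for $\varphi\cap S$ from the block of such an $s$ to a result. Blocks are uniform and miss $\widehat Y$. So, if one world of a block $A$ aims at the target, all do, and (4) applies to $A$. If $e(A)$ misses $\varphi$, the second alternative of (4) holds, and the next block contains a world that aims at the target. If $e(A)$ meets $\varphi$, the first alternative holds, and the result is $\widehat Y$. ∎

**Proof of Theorem 1:** By Proposition 3, each $*_H$ is a C1-revision. Equation (3) holds for $*_H$, because $A$ is the only block of $W\setminus A$.

Let $*$ be a C1-revision on $D$. Apply Theorem 2 with $\mathcal F=D$ and with all nonempty subsets of $W$ as $\mathcal B$. Then $S=W$ and $\widehat X=X$. So $D\subseteq D'$, and $*_H$ agrees with $*$ on $D$. By (3), the exit sets lie in $D$. Hence $H$ fits $D$, and the map is onto.

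To finish, we show that the nodes of any hierarchy $H$ that fits $D$ are exactly the clusters of $*_H$. Together with (3), this proves that the map is injective and has the stated inverse.

Let $A$ be a node that meets $\varphi$, and let $w\in A\setminus\varphi$. Every block that meets $A$ is properly included in $A$, so its exit set is included in $A$. A run from the block of $w$ therefore stays in $A$. Thus nodes are clusters.

Two clusters $A,B$ with a common world $w$ are nested. Otherwise, for $x\in A\setminus B$ and $y\in B\setminus A$, the nonempty set $\{w\}*_H\{x,y\}$ would be included in $A\cap B\cap\{x,y\}=\emptyset$.

Let $C$ be a cluster, let $P$ be the least node that includes it, and suppose that $C\ne P$. A child $A$ of $P$ that meets $C$ is nested with $C$ and does not include it. So $A$ is properly included in $C$. Then $W\setminus A$ meets $C$, and (3) gives $e(A)\subseteq C$. The children included in $C$ thus form a nonempty proper set of children that no arc leaves. This contradicts (H). ∎

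### 4.2 Representation by a single rational relation

We return to arbitrary languages. For distinct worlds $x,y$, let $G(x,y)$ be the undirected graph whose vertices are the members of $D$ that contain neither $x$ nor $y$. A vertex $X$ is adjacent to each of its consistent expansions $X\cap\chi$. We say that $D$ is *3-connected* if every $G(x,y)$ is connected. This property depends on the domain alone.

**Theorem 3.** *Suppose that there are at least four worlds and that the domain $D$ carries at least one AGM revision. The following are equivalent.*

*(i) $D$ is 3-connected.*

*(ii) Every C1-revision on $D$ satisfies K∗9.*

*(iii) The map $r\mapsto *_r$ is a bijection from the $D$-valued rational maps onto the C1-revisions on $D$.*

In [9], the rational relation is read off the revisions of the inconsistent theory. Here it must be assembled from consistent theories, none of which contradicts a tautology. The next proposition supplies the missing value $r(W)$. A formula is *proper* if it is neither empty nor $W$.

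**Proposition 4.** *Let $|W|\ge4$. Suppose that $r$ assigns to each proper formula a nonempty closed subset of it, and satisfies (R) for proper formulas. Then $r$ has exactly one extension to a rational map.*

**Proof:** Any three worlds lie in a proper formula. For proper $\varphi$ and $\psi$ we have:

(5) If $u\in r(\varphi)\cap\psi$ and $r(\psi)$ meets $\varphi$, then $u\in r(\psi)$.

Indeed, (R) gives $r(\varphi)\cap\psi=r(\varphi\cap\psi)=r(\psi)\cap\varphi$. Let $M$ be the set of worlds $u$ that lie in $r(\varphi)$ for every proper $\varphi\ni u$.

First, $M$ is nonempty. Take a proper $\alpha$, and worlds $u\in r(\alpha)$ and $v\in r(W\setminus\alpha)$. For every proper $\theta$ containing $u$ and $v$, the set $r(\theta)$ contains $u$ or $v$, by (5). Say it contains $u$ for one such $\theta$. By (5), it then contains $u$ for every such $\theta$. Given a proper $\psi\ni u$, choose such a $\theta$ that also meets $r(\psi)$. By (5), $u\in r(\psi)$. So $u\in M$.

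Next, let a proper $\varphi$ contain a world $x\in M$, and let $y\in r(\varphi)$. Given a proper $\psi\ni y$, choose a proper $\theta$ that contains $x$ and $y$ and meets $r(\psi)$. Since $x\in r(\theta)$, (5) gives $y\in r(\theta)$, and then $y\in r(\psi)$. So $y\in M$. This shows that $r(\varphi)=M\cap\varphi$ for every proper $\varphi$ that meets $M$. In particular $M\cap\alpha$ and $M\setminus\alpha$ are closed, so $M$ is closed. Putting $r(W)=M$ therefore gives a rational map.

Finally, any rational extension has $r(W)\subseteq M$, by (R). Given $u\in M$, take a proper $\varphi\ni u$ that meets $r(W)$. Then $u\in r(\varphi)\subseteq r(W)$. So $r(W)=M$. ∎

**Proof of Theorem 3:** *(i) implies (ii).* Let $X,Y\in D$ miss $\varphi$, and suppose that some world $x$ lies in $X*\varphi$ but not in $Y*\varphi$. Choose $y\in Y*\varphi$, and a path from $X$ to $Y$ in $G(x,y)$. The union of the theories on this path is closed and misses $x$ and $y$. So some formula $\theta\subseteq\varphi$ contains $x$ and $y$ and misses all those theories.

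Proposition 1(b), applied along the path, gives $X*\theta=Y*\theta$. By Proposition 1(a), these sets are $(X*\varphi)\cap\theta$ and $(Y*\varphi)\cap\theta$. The first contains $x$ and the second does not, a contradiction.

*(ii) is equivalent to (iii).* Assume (ii), and let $*$ be a C1-revision. Every proper $\varphi$ is missed by some member of $D$, for instance by the result of a revision by $W\setminus\varphi$. Let $r(\varphi)$ be the common value of $X*\varphi$ for the $X\in D$ that miss $\varphi$. For proper $\varphi\subseteq\psi$, Proposition 1(a), applied to a theory that misses $\psi$, gives (R). By Proposition 4, there is exactly one rational map $r$ with $*=*_r$, and it is $D$-valued. Together with Proposition 2, this proves (iii). The converse follows from Proposition 2.

*(ii) implies (i).* Suppose that $G(x,y)$ is not connected. We construct a C1-revision that violates K∗9.

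Colour the components of $G(x,y)$ with the colours 1 and 2, using both. For any $X\in D$ not included in $\{x,y\}$, let $c(X)$ be the colour of $X\cap\chi$, where $\chi$ is a formula that meets $X$ and misses $x$ and $y$. Two choices $\chi,\chi'$ give the same colour, since both $X\cap\chi$ and $X\cap\chi'$ are expansions of $X\cap(\chi\cup\chi')$. Choosing $\chi\subseteq\psi$ shows that
$$c(X\cap\psi)=c(X)\quad\text{whenever }X\cap\psi\not\subseteq\{x,y\}.\tag{6}$$
Put $c(X)=1$ for the members of $D$ included in $\{x,y\}$.

Take vertices $X_1,X_2$ of colours 1 and 2, and disjoint formulas $\alpha\ni x$ and $\beta\ni y$ that miss $X_1\cup X_2$. Fixing the first argument of an AGM revision on $D$ gives a rational map $r_0$ with all its values in $D$. Let $P=\{x\}$ if $\{x\}\in D$, and $P=r_0(\alpha)$ otherwise. Define $Q$ in the same way from $y$ and $\beta$. Since $D$ is closed under consistent expansions, a member of $D$ included in $\{x,y\}$ includes $P$ or $Q$.

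Let $r_1(\varphi)$ be the first nonempty set in the list $P\cap\varphi,\ Q\cap\varphi,\ r_0(\varphi)$. Define $r_2$ likewise, with $P$ and $Q$ exchanged. Both maps have their values in $D$. Both satisfy (R), because, if $\varphi\subseteq\psi$ meets $r_i(\psi)$, the same item of the list is used for $\varphi$ and for $\psi$. They agree on every formula that misses $P$ or $Q$. Define
$$X*\varphi=X*_{r_{c(X)}}\varphi .$$
Then $X_1*(\alpha\cup\beta)=P$ and $X_2*(\alpha\cup\beta)=Q$, so K∗9 fails.

For (C1), let $\varphi\subseteq\psi$ and $Y=X*\psi$. By Proposition 2, it is enough to show that $Y*_{r_{c(Y)}}\varphi=Y*_{r_{c(X)}}\varphi$. This is clear unless $\varphi$ misses $Y$ and meets both $P$ and $Q$, so assume that it does. Then $X$ meets $\psi$: otherwise $Y$ would be $P\cap\psi$ or $Q\cap\psi$, and would meet $\varphi$. Hence $Y=X\cap\psi$. Since $Y$ includes neither $P$ nor $Q$, it is not included in $\{x,y\}$. By (6), $c(Y)=c(X)$. ∎

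### 4.3 Consequences of the representation theorems

The usual domains are 3-connected, and so are some very small ones.

**Corollary 1.** *Let $|W|\ge4$. The bijection of Theorem 3(iii) holds on the domain of all consistent theories, and on that of the consistent, finitely axiomatizable theories.*

*If $W$ is finite and $D$ contains the singletons, form the graph on $W$ whose edges are the two-element members of $D$. The bijection holds exactly when this graph remains connected after the removal of any two vertices.*

**Proof:** The first two domains carry the AGM revision given by $r(\varphi)=\varphi$, and they are closed under finite unions. Let $X\ne Y$ be vertices of $G(x,y)$. There are distinct worlds $u\in X$ and $v\in Y$, and a formula $\chi$ that contains $u$ but not $v$. Then
$$X,\quad X\cap\chi,\quad (X\cap\chi)\cup(Y\setminus\chi),\quad Y\setminus\chi,\quad Y$$
connects $X$ to $Y$ in $G(x,y)$.

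When $W$ is finite, every member of $D$ is adjacent to its nonempty subsets. So the components of $G(x,y)$ correspond to those of the graph on $W$ with $x$ and $y$ removed. ∎

For example, with $n$ worlds, the vertices and edges of a wheel give a domain of only $3n-2$ theories on which (C1) already forces a single rational relation.

We now admit the inconsistent theory $\emptyset$ and unsatisfiable formulas, as in [9].

**Corollary 2.** *Let $|W|\ge4$. The operations on all theories that satisfy K∗1–K∗6 and (C1) are in bijection with the pairs $(r,X_0)$ of a rational map and a consistent theory. For satisfiable $\varphi$, the pair gives*
$$X*\varphi=X*_r\varphi\quad(X\ne\emptyset),\qquad \emptyset*\varphi=X_0*_r\varphi .$$
*The operation satisfies K∗9 on all theories if and only if $X_0=r(W)$.*

For these languages, the theorem of Freund and Lehmann is thus the case $X_0=r(W)$.

**Proof:** A revision by a contradiction yields $\emptyset$, so the instances of (C1) with an unsatisfiable formula are trivial. On consistent theories, Corollary 1 gives a unique $r$. The theory $X_0=\emptyset*W$ is consistent, and (C1) gives $\emptyset*\varphi=X_0*\varphi$. Conversely, every pair defines an operation that satisfies K∗1–K∗6 and, by Proposition 2, (C1).

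Postulate K∗9 holds exactly when the rational map $\varphi\mapsto X_0*_r\varphi$ agrees with $r$ on proper formulas. By Proposition 4, this forces $X_0=r(W)$. Conversely, $r(W)*_r\varphi=r(\varphi)$ by (R). ∎

On complete theories, by contrast, rational relations account for a vanishing fraction of the C1-revisions.

**Corollary 3.** *Let $t_n$ be the number of C1-revisions on the complete theories of a language with $n$ worlds. Then $t_1=1$ and, for $n\ge2$,*
$$t_n=\sum_{\pi}(|\pi|-1)!\prod_{B\in\pi}|B|\,t_{|B|},$$
*where $\pi$ ranges over the partitions of $W$ into at least two parts. For $n\ge3$, we have $t_n\ge n!\,(n-1)!/2$, and exactly $n!$ of these revisions come from rational maps.*

The first values of $t_n$ are $1,1,8,138,3984$.

**Proof:** A hierarchy fits this domain exactly when its exit sets are singletons. Condition (H) then says that the children of a node form one cycle. To specify the hierarchy, one chooses the partition $\pi$ of $W$ into children and a cyclic order of $\pi$. In each child $B$, one then chooses a hierarchy on $B$ and the world that is the exit of the preceding child. By Theorem 1, this gives the formula.

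For $n\ge3$, the partitions with parts of sizes $n-1$ and $1$ give $t_n\ge n(n-1)t_{n-1}$. Since $t_2=1$, the bound follows.

On a finite set, a rational map selects the minimal worlds of a total preorder [12]. For $n\geq 3$ every pair of worlds is a proper formula. Hence the map is $D$-valued exactly when the preorder is linear, and different linear orders give different revisions. ∎

### 4.4 Revising with a hierarchy

A node may be read as a working assumption, and its exit set as the theory the agent tries by default once that assumption is refuted. On receiving surprising news, the agent finds the widest assumption around its present beliefs that the news refutes, and turns to its exit set. If that set is compatible with the news, the agent adds the news to it. If not, the agent repeats the procedure from there.

A tree on $n$ worlds has at most $2n-2$ nodes other than its root. So, by Theorem 1, a tree and at most $2n-2$ default theories determine all the revisions the agent will ever make.

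The agents of [9] have hierarchies of a special shape. Let $r$ be given by a finite ranking with levels $L_0,\dots,L_m$, the most plausible first. A set with at least two worlds is a cluster of $*_r$ exactly when each of its worlds is ranked strictly below each world outside it. The nodes are therefore the singletons and the sets $L_0\cup\dots\cup L_i$, and $e(A)=r(W\setminus A)$. The technician of section 1.3 has only the root and the singletons as nodes, with exits that form a cycle. A general hierarchy may also have disjoint branches, each with its own defaults.

## 5 Closing remarks

### 5.1 Finite and infinite languages

For an infinite language, Theorem 3 gives a bijection only on 3-connected domains. On the other domains, Theorem 2 characterizes the C1-revisions through their finite parts, and does not provide one hierarchy for the whole revision.

The following example shows the difficulty. Let $W$ be the space of infinite binary sequences, and let $T$ add one, with carry. Every forward orbit of $T$ is dense. Put $\{w\}*\varphi=\{T^kw\}$ for the least $k\ge0$ such that $T^kw\in\varphi$. This is a C1-revision on the complete theories, since an orbit cannot enter $\varphi\subseteq\psi$ before it enters $\psi$. The natural exit of $w$ is $Tw$, and these exits never close a cycle.

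### 5.2 Conclusion and future work

In a finite language, the static revisions that satisfy (C1) on a given domain are classified by the hierarchies that fit it. In any language with at least four worlds, and on any domain that carries an AGM revision, rational relations suffice exactly when the domain is 3-connected.

Two questions remain open. The first is whether some notion of infinite hierarchy, covering the example above, turns Theorem 2 into a bijection. The second is whether a similar classification holds when several epistemic states may share one belief set.
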